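# Memory and Regret Bounds for Admission Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UCRL-AC algorithm of Weber, Bušić and Zhu (2024) learns to control admissions to an $M/M/c/S$ queue with $m$ job classes. Its regret is $O(S\log T+\sqrt{mT\log T})$ and its memory is $O(mS)$. We determine, up to logarithmic factors, how far this memory can be reduced. For a learner with $M$ bits, and for $m$ and $S$ large enough, the minimax regret is $\tilde\Theta(\sqrt T+T/M^4)$ with class-dependent holding costs and $\tilde\Theta(\sqrt T+T/M^5)$ without holding costs. The memory that is necessary and sufficient for regret $\tilde O(\sqrt T)$ is $\tilde\Theta(\min\{m,S,T^{1/8}\})$ bits in the first case and $\tilde\Theta(\min\{m,S,T^{1/10}\})$ bits in the second.

## 1 Introduction

A controller sits in front of a finite queue and sees jobs of several classes arrive at unknown Poisson rates. It must admit or reject each job on arrival. An admitted job earns a reward and pays a holding cost for its wait, and both depend on its class. The controller is judged by its regret against the best policy for the true rates.

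Our goal is to find how much such a controller has to remember. An optimal policy can be written as one threshold per class, or as one toll per queue length. Both descriptions are long when there are many classes and a large buffer. A learner might need much less. It only has to be nearly optimal, it keeps receiving data, and at any moment it only uses the part of the policy near the current queue length.

The question is natural for packet networks, where admission rules run in a small amount of fast memory. It also separates two models with the same minimax regret: class-dependent holding costs, which let the priority order change with the queue length, cost a polynomial factor in memory.

### 1.1 Related work

Miller (1969) studied the model without holding costs, and Feinberg and Yang (2011) characterized optimal policies under class-dependent holding costs. Massaro et al. (2019) and Roy et al. (2022) use the threshold structure to learn with few parameters. Anselmi et al. (2022) and Cohen et al. (2024) bound the regret in related single-server problems.

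The closest work is Weber et al. (2024), whose model we adopt. Besides their regret bound, they reduce the memory of generic optimistic algorithms from $O(S^2A)$, with $A$ actions, to $O(mS)$ numbers. Like theirs, our algorithm observes arrivals whatever it does, a feature studied in general by Liang et al. (2026) and Maran et al. (2026).

Learning with bounded memory goes back to Hellman and Cover (1970). It has been studied for bandits (Liau et al., 2018) and for experts (Srinivas et al., 2022). In queueing, Gamarnik et al. (2018) study dispatcher memory in load balancing, and Hassin and Ravner (2026) use memory to control an unobservable queue. We know of no earlier memory lower bound for learning admission control.

Several of our tools are classical. George and Harrison (2001) solve birth-and-death optimality equations by a recursion and a search over the gain. Our data structures adapt the exponential histogram (Datar et al., 2002) and the swing filter (Elmeleegy et al., 2009), with piece counts in the style of Birman and Solomjak (1967). Linear tolls are familiar from drift-plus-penalty control (Neely, 2010). The lower bounds use hypercube and two-point arguments (Tsybakov, 2009).

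### 1.2 Contributions

(i) We construct single-server queues, with $O(M)$ classes and buffer size $O(M)$, on which every $M$-bit learner has regret $\Omega(T/M^4)$ for large $T$. Without holding costs we obtain $\Omega(T/M^5)$. The learner may use a clock, free randomness and unlimited computation.

(ii) We give a streaming algorithm that matches both exponents, for any numbers of servers, classes and buffer places. Its regret is $\tilde O(\sqrt T+T/M^4)$, and $\tilde O(\sqrt T+T/M^5)$ without holding costs.

(iii) We deduce that $\tilde\Theta(\min\{m,S,T^{1/8}\})$ bits are necessary and sufficient for regret $\tilde O(\sqrt T)$. Without holding costs, $T^{1/8}$ becomes $T^{1/10}$.

Section 2 defines the problem and Section 3 gives background. Section 4 describes the algorithm and Section 5 the hard instances. Section 6 states the regret bounds and Section 7 concludes. The proofs are in the appendix.

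## 2 Problem Formulation

### 2.1 Admission Control Problem

The queue has $c$ exponential servers and capacity $S\ge c$, serves in order of arrival, and starts empty. Its state $X_t$ is the number of jobs present. We choose the time unit so that the total service rate in state $s$ is $\mu(s)=\min(s,c)/c$.

Class $i$ arrives at an unknown rate $\lambda^{(i)}>0$, with $\sum_i\lambda^{(i)}\le\Lambda_{\max}$ for a fixed constant $\Lambda_{\max}\ge2$. The class of every arrival is observed. Admitting class $i$ in state $s<S$ earns
$$r^{(i)}(s)=R^{(i)}-\mathbb E\,C^{(i)}(W(s)).$$
Here $R^{(i)}\in[0,1]$, $W(s)$ is the waiting time, and $C^{(i)}$ is non-decreasing with $C^{(i)}(0)=0$. Thus $r^{(i)}$ is at most $1$, non-increasing, and constant on $\{s<c\}$. We set $r^{(i)}(S)=-\infty$.

The regret is $T\rho^*$ minus the expected reward collected by time $T$, where $\rho^*$ is the optimal long-run reward rate. The horizon $T$ is known and larger than a constant. Constants depend only on $\Lambda_{\max}$, and $\tilde O$ hides a constant power of $\log T$.

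We index the two models by $p$: **$p=4$ allows holding costs, and $p=5$ requires $C^{(i)}\equiv0$.**

### 2.2 Learners with Bounded Memory

The known data are $c$, $S$ and the rewards. They are read-only and do not count as memory.

**Definition 2.1.** An *$M$-bit learner* holds at each time $t$ a string $Z_t\in\{0,1\}^M$, computed from the past and from an independent random seed. Its decisions after time $t$ are non-anticipating functions of $t$, $Z_t$, $X_t$, the seed, the known data, and the arrivals and departures after $t$.

For fixed known data, consider the infimum over $M$-bit learners of the supremum of the regret over arrival rates. Let $\mathcal R_p(T,M,m,S)$ be the supremum of this quantity over known data of model $p$ with at most $m$ classes and capacity at most $S$.

## 3 Background

### 3.1 Bellman Equation

Define
$$H_s(x)=\sum_i\lambda^{(i)}(r^{(i)}(s)-x)^+,\qquad \Lambda_s(x)=\sum_i\lambda^{(i)}\mathbf 1\{r^{(i)}(s)>x\}.$$
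Both are non-increasing in $s$ and in $x$. A *toll* is a real function $g$ on the states. Its policy admits class $i$ in state $s$ exactly when $r^{(i)}(s)>g(s)$. Put
$$B_g(s)=H_s(g(s))+\mu(s)g(s-1),\qquad G(s)=\sum_{v<s}g(v).$$

Let $\mathrm{Loss}_g$ be the sum of $|r^{(i)}(s)-g(s)|$ over the decisions that disagree with the policy of $g$. An admission in state $s$ raises $G(X_t)$ by $g(s)$, and a departure lowers it by $g(s-1)$. Hence, for any controller and any interval $(t_0,t_1]$,
$$\mathbb E[\text{reward}]=\mathbb E\int_{t_0}^{t_1}B_g(X_t)\,dt-\mathbb E\,\mathrm{Loss}_g+\mathbb E[G(X_{t_1})-G(X_{t_0})].\tag{1}$$
Letting $t_1\to\infty$, and then taking a constant toll, gives
$$\min_sB_g(s)\le\rho^*\le\max_sB_g(s),\qquad \rho^*\le H_0(x)+x\quad(x\ge0).\tag{2}$$
The Bellman equation is $B_g\equiv\rho^*$. It has a solution because the model is unichain (Puterman, 2005, Section 8.4). This solution is the relative bias of Weber et al.

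### 3.2 Truncating the Buffer

For $c\le N\le S$, let $\rho_N$ and $g_N$ solve the Bellman equation with capacity $N$. For an integer $1/\varepsilon$, put $N_\varepsilon=\min(S,c+1/\varepsilon)$.

**Lemma 3.1.** There is $N^*\in[c,N_\varepsilon]$ such that $\rho_{N^*}\ge\rho^*-2\varepsilon$ and
$$\sum_{v=s}^{N^*-1}\big(1-\Lambda_v(g_{N^*}(v))\big)\le2\log(1/\varepsilon)\qquad\text{for }c\le s<N^*.$$

## 4 A Streaming Algorithm for Admission Control

Fix an accuracy $\varepsilon=2^{-k}\in[T^{-1/2},1/2]$. Call a stationary policy *$\varepsilon$-good* if:

- it admits only jobs with positive reward, and none in states $s\ge N_\varepsilon$;
- from any initial state at most $N_\varepsilon$, its regret over any duration $t\le T$ is $\tilde O(\varepsilon t+1/\varepsilon)$.

If $c\ge\varepsilon^{-2}$, the algorithm returns the toll $1-\varepsilon(c-s)$, clipped to $[0,1]$. Otherwise it runs the three steps below, which only watch the arrivals. With $C_1$ a large integer constant, the parameters are
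$$A=\lceil10\Lambda_{\max}\log T\rceil,\quad K=\lceil\varepsilon^{-1/p}\rceil,\quad n=A^{C_1}\varepsilon^{-2},\quad \tau=A^{C_1}K^{2-p}.$$

### 4.1 Step 1: Sweep

A sweep takes a capacity $N\in[c,N_\varepsilon]$ and a target gain $\rho\in[0,1]$. It solves $B_g\approx\rho$ from the top state down, using fresh arrivals for each state. Once $g(s)$ and $g(s+1)$ are known, define
$$\Delta_s(i)=(r^{(i)}(s)-g(s))^+-(r^{(i)}(s+1)-g(s+1))^+,$$
$$e(s)=\sum_i\lambda^{(i)}\Delta_s(i),\qquad \beta(s)=\mu(s+1)-\Lambda_s(g(s)).$$
To estimate $\sum_i\lambda^{(i)}\varphi(i)$ over a period, we add up $\varphi$ over its arrivals and divide by its length. Summands and estimates are rounded down to $\lceil3\log_2T\rceil$ binary places.

> **Algorithm 1: Sweep$(N,\rho)$.** Set $g(N)=1$, $g(N-1)=\rho$ and $\hat H(N)=\hat Q(N)=0$. For $s=N-1,N-2,\dots$:
>
> 1. Over a period of length $n\varepsilon$, form estimates $\tilde e(s)$ and $\tilde\beta(s)$. Set $\hat Q(s)=\hat Q(s+1)+\tilde\beta(s)$.
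> 2. Over a new period of length $n(\tilde e(s)+\varepsilon)$, form an estimate $\hat e(s)$. Set $\hat H(s)=\hat H(s+1)+\hat e(s)$ and $y=\rho-\hat H(s)$.
> 3. Apply the first rule that holds:
>    - if $\hat Q(s)>A$, stop with HIGH;
>    - if $y>\mu(s)g(s)$, stop with LOW;
>    - if $y\le0$ or $\hat Q(s)<-A$, stop with SUCCESS;
>    - otherwise set $g(s-1)=y/\mu(s)$.

The sweep stops at $s=0$ at the latest. The toll it generates is non-decreasing and lies in $[0,1]$. Hence $\Delta_s(i)\in[0,1]$ and $\beta$ is non-decreasing.

### 4.2 Step 2: Compression

Let $a$ be the lowest state reached so far, and put
$$d(s)=g(s)-g(s-1),\qquad D(s)=\min(N-s,\ s-a+1).$$
In place of $g$, the sweep stores two summaries.

**Knots.** A state $s\in[a,N-1]$ is a knot if $D(s)\le4K2^j$ for some power $2^j$ that divides $s$. We store $g$ at the knots. As $a$ decreases, $D(s)$ can only grow, so a discarded state is never needed again.

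**Segments.** A segment starting at state $x$ is extended downwards as long as some slope $\sigma$ satisfies $|d(s)-d(x)-\sigma(x-s)|\le\tau$ throughout it. The feasible slopes form an interval, which takes two registers. When an extension fails, we store $x$, $d(x)$ and an endpoint of the last feasible interval, and start a new segment. This defines a piecewise affine $\hat d$ with $|\hat d-d|\le\tau$.

After SUCCESS at state $a$, the output is the following toll $\hat g$. It equals $0$ below $a$, equals $1$ from $N$ on, and equals $g$ at the knots. At any other state, with neighbouring knots $s^-<s<s^+$, it is the projection of $g(s^+)-\sum_{v=s+1}^{s^+}\hat d(v)$ onto $[g(s^-),g(s^+)]$.

### 4.3 Step 3: Search

For a given $\rho$, we run a binary search over $N\in[c,N_\varepsilon]$. It moves down after HIGH, moves up after LOW, and stops at SUCCESS.

An outer binary search runs over the multiples $\rho$ of $\varepsilon$. Its lower end starts at $0$, with the policy that rejects everything, and its upper end starts at $1+\varepsilon$. A value with a successful sweep becomes the lower end, and its output is kept. Any other value becomes the upper end. When the ends differ by $\varepsilon$, we return the kept policy.

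**Proposition 4.1.** With probability $1-\tilde O(T^{-2})$, the search ends within time $\tilde O(\varepsilon^{-2})$, uses $\tilde O(\varepsilon^{-1/p})$ bits, and returns an $\varepsilon$-good policy. A variant without compression does the same with $O(\min(m,S)\log T)$ bits.

The learner works in episodes. Episode $k$ runs the search with $\varepsilon=2^{-k}$ and lasts for its time budget, while admissions follow the policy from episode $k-1$. The policy of the last episode is kept until time $T$. The policy that rejects everything is used in episode 1, and is returned by any search that would exceed its time or memory budget.

## 5 Hard Instances

Take $c=1$ and capacity $L$, a large multiple of $4$. Let $\chi=1$ if $p=4$ and $\chi=0$ if $p=5$. Set $z(L-1)=0$ and, for $s=L-1,\dots,0$,
$$z(s-1)=z(s)+\frac1{10L}+\frac1{L^2}\sum_{j=s}^{L-1}\Big[z(s)-z(j)+\chi\Big(z(s)+\frac1{10}\Big)\Big].\tag{3}$$
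Put $\rho=z(-1)$ and $g_0=\rho-z$. The base instance has these classes:

| Class | Rate | Reward in state $s$ |
|---|---|---|
| main | $1$ | $\rho+1/(10L)$ |
| probe $j$, $0\le j<L$ | $L^{-2}$ | $g_0(j)$ |
| deadline $j$, $0\le j<L$ (only if $p=4$) | $L^{-2}$ | $\rho+1/10$ if $s\le j$, at most $0$ otherwise |

We call probe and deadline classes *rare*. Appendix B approximates the deadline rewards by holding costs $\gamma_jw^k$. Let
$$\mathcal J=\{1,5,\dots,L-3\},\qquad \eta=L^{2-p}/14000.$$

**Proposition 5.1.** For $\theta\in\{\pm1\}^{\mathcal J}$, let $g_\theta(j)=g_0(j)+\theta_j\eta$ on $\mathcal J$, and $g_\theta=g_0$ elsewhere. One can change the rates of at most $L$ rare classes, each by at most $L^{-2}/100$, so that $B_{g_\theta}\equiv\rho$.

These instances hide $L/4$ independent bits. The bit $\theta_j$ decides whether probe $j$ should be admitted in state $j$. Such decisions occur at a total rate of order $L^{-2}$, and a wrong one costs $\eta$. A learner that cannot store the bits should therefore lose about $L^{-p}$ per unit time. Holding costs make $\eta$ larger by a factor $L$, because deadline classes can change the Bellman equation at a single state with a coefficient of order one.

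## 6 Regret Analysis

Let $p\in\{4,5\}$, $M\ge1$, $m\ge2$ and $S\ge1$, and let $C_0$ be a sufficiently large constant.

**Theorem 6.1 (lower bound).** We always have $\mathcal R_p(T,M,m,S)\ge\sqrt T/C_0$. If $\min(m,S)\ge C_0M$, then
$$\mathcal R_p(T,M,m,S)\ge\frac1{C_0}\Big(\sqrt T+\frac T{M^p}\Big).$$

**Theorem 6.2 (upper bound).** Uniformly in $m$ and $S$,
$$\mathcal R_p(T,M,m,S)=\tilde O\Big(\sqrt T+\frac T{M^p}\Big).$$
If $M\ge C_0\min(m,S)\log T$, then $\mathcal R_p(T,M,m,S)=\tilde O(\sqrt T)$.

The two terms balance at $M=T^{1/(2p)}$, which gives the following.

**Corollary 6.3.** The number of bits necessary and sufficient for regret $\tilde O(\sqrt T)$ is $\tilde\Theta(\min\{m,S,T^{1/8}\})$ with class-dependent holding costs. It is $\tilde\Theta(\min\{m,S,T^{1/10}\})$ without holding costs.

Theorem 6.1 also constrains algorithms that only aim for the guarantee of UCRL-AC. If $T\ge(mS)^{10}$ and $M\le\min(m,S)/C_0$, it forces regret $\Omega(T^{4/5})$ in model $p=4$. This exceeds $O(S\log T+\sqrt{mT\log T})$. So, over long horizons, that guarantee requires $\Omega(\min(m,S))$ bits.

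## 7 Conclusion and Future Work

The $O(mS)$ memory of UCRL-AC can be reduced to $\tilde O(\min\{m,S,T^{1/8}\})$ bits while attaining regret $\tilde O(\sqrt T)$, and no further.

We have not optimized constants or logarithms, and we make no claim about practical performance. The bounds leave open a logarithmic range of $M$ around $\min(m,S)$. The lower bound with exponent $4$ uses steep polynomial holding costs. For linear holding costs, our results only place the exponent between $4$ and $5$.

## A Truncating the Buffer

**Proof of Lemma 3.1.** We first show that
$$0\le g_N(c-1)\le\dots\le g_N(N-1)=\rho_N\le1.\tag{4}$$
By (2), $\rho_N\le\min(1,H_0(0))$. For $s<c$ we have $H_0(g_N(s))=\rho_N-\mu(s)g_N(s-1)$. Since $H_0(x)>H_0(0)$ for $x<0$, upward induction gives $g_N(s)\ge0$. For $c\le s<N$, with $H_N=0$,
$$g_N(s)-g_N(s-1)=H_s(g_N(s))-H_{s+1}(g_N(s+1)),$$
so downward induction gives monotonicity. The equation at state $N$ gives $g_N(N-1)=\rho_N$.

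Next, $\rho_{N_\varepsilon}\ge\rho^*-\varepsilon$. This is trivial if $N_\varepsilon=S$, so let $N=c+1/\varepsilon<S$. By (4), some $s\in[c,N-1]$ has $g_N(s)-g_N(s-1)\le\varepsilon$. Let $g$ equal $g_N$ up to $s$ and be constant afterwards. With capacity $S$, we have $B_g(v)=\rho_N$ for $v\le s$. For $v>s$ we have $B_g(v)\le H_s(g(s))+g(s)\le\rho_N+\varepsilon$. Now apply (2).

Let $N^*$ maximize $\rho_N-\varepsilon^2N$ over $[c,N_\varepsilon]$. Then $\rho_{N^*}\ge\rho^*-2\varepsilon$. If $N^*=c$, we are done. Otherwise put $\ell_v=\Lambda_v(g_{N^*}(v))$, and let $\pi$ be the stationary law of the toll $g_{N^*}$ used with capacity $N^*-1$. In that system $B_{g_{N^*}}=\rho_{N^*}$, except at the top state, where it is smaller by at most $\ell_{N^*-1}$. By (1) and detailed balance, for $c\le s<N^*$,
$$\varepsilon^2\le\rho_{N^*}-\rho_{N^*-1}\le\pi(N^*-1)\,\ell_{N^*-1}\le\prod_{v=s}^{N^*-1}\ell_v.$$
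Take logarithms and use $1-x\le-\log x$. ∎

## B Lower Bound

### B.1 The instances

**Proof of Proposition 5.1.** By (3), $z(s-1)\le(1+2(L-s)/L^2)z(s)+1/(5L)$. Hence $\rho\le e^{5/4}/5<0.7$, and all rewards are at most $1$. Consecutive values of $g_0$ differ by at least $1/(10L)$, and $g_0(-1)=0$, $g_0(L-1)=\rho$. Equation (3) says exactly that $B_{g_0}\equiv\rho$.

Let $J_s$ be the contribution of the rare classes to $H_s$. It is $1$-Lipschitz. We need new rates whose contribution $J^\theta_s$ satisfies
$$J_s^\theta(g_\theta(s))-J_s(g_0(s))=\begin{cases}\theta_j\eta&s=j\in\mathcal J,\\-\theta_j\eta&s=j+1,\ j\in\mathcal J,\\0&\text{otherwise.}\end{cases}\tag{5}$$

*Case $p=4$.* Parametrize the deadline rates by their tail sums: $F_s$ is the total rate of deadline classes $j\ge s$. Then $F_s$ enters only equation $s$ of (5), with coefficient $\rho+1/10-g_\theta(s)\ge1/10$. So we can solve (5) by changing $F_j$ by at most $20\eta$ and $F_{j+1}$ by at most $10\eta$. This changes only the deadline rates $j-1,j,j+1$, each by at most $30\eta\le L^{-2}/100$.

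*Case $p=5$.* Now $J_s=J$ does not depend on $s$. Let $\phi_k$ be the hat function that equals $1$ at $g_0(k)$ and vanishes outside $(g_0(k-1),g_0(k+1))$. It is a linear combination of the three functions $x\mapsto(g_0(v)-x)^+$ with $|v-k|\le1$. The coefficients are at most $20L$ in absolute value. Set
$$J^\theta=J+\sum_{j\in\mathcal J}(x_j\phi_j-\theta_j\eta\,\phi_{j+1}).$$
This satisfies (5) outside $\mathcal J$. Since $\phi_j(g_\theta(j))\ge1/2$, the equation at $j$ has a solution with $|x_j|\le6\eta$. Only the probe rates $j-1,\dots,j+2$ change, each by at most $140L\eta=L^{-2}/100$. ∎

The total arrival rate of each instance is at most $2$.

**Realizing the deadlines.** Give deadline class $j$ the immediate reward $\rho+1/10$ and the holding cost $\gamma_jw^k$. Take an integer $k\ge2LT$, and choose $\gamma_j$ so that $\gamma_j\mathbb E W(j+1)^k=1$. Since $W(s)$ is Erlang$(s,1)$, we have $\mathbb EW(j)^k/\mathbb EW(j+1)^k=j/(j+k)\le L/k$.

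The resulting reward is at most $0$ for $s>j$. For $s\le j$ it lies at most $L/k$ below the value in the table. Raising it to that value increases $T\rho^*$ by at most $1$ and does not decrease any learner's reward. So a regret lower bound for the table transfers with a loss of at most $1$.

### B.2 The loss in one window

**Lemma B.1.** Let $L\ge2000M$ be larger than an absolute constant, and let $\theta$ be uniform. In any window $(t_0,t_0+L^2]$, every $M$-bit learner has $\mathbb E\,\mathrm{Loss}_{g_\theta}\ge\eta/80$.

**Proof.** Generate departures from a rate-one Poisson process of potential services. For $j\in\mathcal J$, split probe class $j$ into a *test stream* of rate $L^{-2}/2$ and an independent remainder. Let $\mathcal G$ be generated by the seed, $Z_{t_0}$, $X_{t_0}$, and all rare arrivals in the window outside the test streams.

In the window, the main arrivals, potential services and test streams are independent of $(\theta,\mathcal G)$. Together with $\mathcal G$, they determine every decision in the window.

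*Few bits are known.* Over a time $t$, the Kullback–Leibler divergence between Poisson processes of rates $\lambda$ and $\lambda_0$ is at most $t(\lambda-\lambda_0)^2/\lambda_0$. Comparing with the base instance, the arrivals in $\mathcal G$ carry at most $L/5000$ nats about $\theta$. The coordinates of $\theta$ are independent, so
$$\sum_{j\in\mathcal J}I(\theta_j;\mathcal G)\le I(\theta;\mathcal G)\le L/5000+M+\log(L+1).$$
Let $V$ be the set of $j\in\mathcal J$ with $\mathbb P(\theta_j=1\mid\mathcal G)\notin[1/4,3/4]$. Pinsker's inequality gives $\mathbb E|V|\le8I(\theta;\mathcal G)\le L/100$.

*The learner cannot keep the queue in $V$.* Let $Y_1$ count the rare arrivals in the window, and let $Y_2$ count the main jobs rejected in states below $L$. Each such rejection loses at least $1/(10L)\ge\eta$. So we may assume $\mathbb EY_2\le1$.

For a $\mathcal G$-measurable set $U\subseteq\{0,\dots,L\}$, define $f$ by
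$$f(x+1)-f(x)=\sum_{v=0}^{x}\Big(\mathbf 1_U(v)-\frac{|U|}{L+1}\Big),$$
and let $k_U$ be the largest absolute increment of $f$. The generator of the rate-one symmetric walk on $\{0,\dots,L\}$ maps $f$ to $\mathbf 1_U-|U|/(L+1)$. The queue moves like this walk except at $Y_1+Y_2$ or fewer events. By Dynkin's formula, the time $t(U)$ spent in $U$ satisfies
$$\Big|\mathbb E\,t(U)-\frac{L^2\,\mathbb E|U|}{L+1}\Big|\le\mathbb E\big[k_U(L+Y_1+Y_2)\big].$$
We have $k_{\mathcal J}\le1$ and $k_V\le|V|\le L$. Given $\theta$, the count $Y_1$ is Poisson with mean at most $3L$. Hence $\mathbb E(Y_1-6L)^+\le1$ and $\mathbb E[|V|Y_1]\le6L\,\mathbb E|V|+L$. It follows that
$$\mathbb E\,t(\mathcal J)\ge L^2/5-5L,\qquad \mathbb E\,t(V)\le8L\,\mathbb E|V|+2L.$$
So $\mathbb E\,t(\mathcal J\setminus V)\ge L^2/10$.

*Conclusion.* Count the test jobs of a class $j\in\mathcal J\setminus V$ that arrive in state $j$. The test streams are independent of $\mathcal G$, so the expected count is at least $1/20$. Condition on $\mathcal G$ and on all the processes in the window. The decision on such a job is then fixed, while each value of $\theta_j$ has probability at least $1/4$. So the job contributes at least $\eta/4$ to the expected loss. ∎

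### B.3 Proof of Theorem 6.1

The $\sqrt T$ bound is a standard two-point argument. Take $c=S=1$ and two classes, with rewards $1$ and $1/2$ and rates $1\pm\delta$ and $1/2$, where $\delta=1/(12\sqrt T)$. The optimal toll equals $\rho^*$. Its two values are
$$\frac12+\frac{\delta}{4+2\delta}\qquad\text{and}\qquad\frac12-\frac\delta{5-2\delta}.$$
The correct decisions on class 2 are therefore opposite, and an error loses at least $\delta/5$.

By Pinsker's inequality, the two laws on $[0,T]$ are within $1/6$ in total variation. Under either law, $q(t)=\mathbb P(X_t=0)$ satisfies $q'\ge1-3q$, so $q\ge1/3$. Consider the event that the queue is empty at time $t$ and the learner would err on class 2. Its probabilities in the two instances sum to at least $1/6$. By (1), one instance has regret at least $\sqrt T/1440-1$.

Now choose $L=O(M)$ as in Lemma B.1. The instances of Section 5 have capacity $L$ and at most $2L+1$ classes, so they are allowed when $\min(m,S)\ge C_0M$. By (1), (2) and Lemma B.1, some $\theta$ gives regret at least
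$$\lfloor T/L^2\rfloor\,\eta/80-L-1.$$
If $T/L^p\ge\sqrt T$, then $L\le T^{1/8}$ and this is $\Omega(T/M^p)$. Otherwise the first bound suffices. ∎

## C Upper Bound

Throughout C.1 and C.2 we have $c<\varepsilon^{-2}$. For a sweep, put
$$\xi(s)=H_s(g(s))-\hat H(s),\qquad Q(s)=\sum_{v=s}^{N-1}\beta(v).$$
Thus $B_g(s)=\rho+\xi(s)$ whenever the sweep defines $g(s-1)$. Step $s$ is *accurate* if
$$|\xi(s)|\le\varepsilon,\qquad|\hat Q(s)-Q(s)|\le1,\qquad|\tilde e(s)-e(s)|\le(e(s)+\varepsilon)/2.$$
A sweep is accurate if all its steps are.

### C.1 Lemmas

**Lemma C.1.** Suppose a sweep reaches state $a$ and all steps $s>a$ are accurate. Let $I=[a,N-1]$. The following hold, with hidden factors independent of $C_1$.

(a) $|\beta(s)|=\tilde O(1/D(s))$ on $I$. Also $(c-a)^+=\tilde O(\sqrt c)$, $N_\varepsilon-a=\tilde O(1/\varepsilon)$, and $1/\mu(s)=\tilde O(1)$ for $s>a$.

(b) $\displaystyle\sum_{s\in I}\frac{\sum_i\lambda^{(i)}\Delta_s(i)^2}{e(s)+\varepsilon}=\tilde O(1)$.

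(c) $I\setminus\{a\}$ splits into $\tilde O(K)$ intervals, on each of which $d$ is within $\tilde O(K^{2-p})$ of an affine function.

**Lemma C.2.** For $C_1$ large enough, a sweep is accurate with probability at least $1-T^{-2}$. An accurate sweep takes time $\tilde O(\varepsilon^{-2})$ and uses $\tilde O(K)$ bits.

**Lemma C.3.** Suppose an accurate sweep ends with SUCCESS. From any initial state at most $N_\varepsilon$, its output earns at least $t\rho-\tilde O(\varepsilon t+1/\varepsilon)$ in expectation over any duration $t\le T$.

**Lemma C.4.** Let $\rho\le\rho^*-10\varepsilon$. An accurate sweep can end with LOW only if $N<N^*$, and with HIGH only if $N>N^*$.

### C.2 Proofs

**Proof of Lemma C.1.**

*(a)* The sweep has not stopped above $a$, so $|Q|\le A':=A+1+\Lambda_{\max}$ on $[a,N]$. Since $\beta$ is non-decreasing,
$$(N-s)\beta(s)\le Q(s),\qquad(s-a+1)\beta(s)\ge Q(a)-Q(s+1).$$
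Hence $|\beta(s)|\le2A'/D(s)$. In particular, $\sum_I|\beta|=\tilde O(1)$.

Suppose $k=c-a\ge4$. The states $a+\lfloor k/4\rfloor$ and $c-1-\lfloor k/4\rfloor$ both have $D\ge k/4$. Between them, the growth of $\mu$ raises $\beta$ by at least $k/(4c)$. So $k/(4c)\le16A'/k$, which gives $k=O(\sqrt{Ac})$. The bound on $N_\varepsilon-a$ follows from $c<\varepsilon^{-2}$. Finally, either $a\ge c/2$ or $c=O(A)$, and in both cases $1/\mu(s)=O(A)$ for $s>a$.

*An identity without noise.* Split $\Delta_s=\Delta_s'+\Delta_s''$, where
$$\Delta'_s(i)=(r^{(i)}(s)-g(s))^+-(r^{(i)}(s)-g(s+1))^+\in[0,d(s+1)].$$
Then $\Delta''_s(i)\in[0,1]$. Put $\kappa(s)=\sum_i\lambda^{(i)}\Delta_s''(i)$. This vanishes for $s\le c-2$, and everywhere when $p=5$.

The sum $\sum_i\lambda^{(i)}\Delta'_s(i)$ equals $d(s+1)$ times a number between $\Lambda_{s+1}(g(s+1))$ and $\Lambda_s(g(s))$. Write this number as $\mu(s+1)-\bar\beta(s)$. Then $\beta(s)\le\bar\beta(s)\le\beta(s+1)$, with $\beta(N)=1$. So $\bar\beta$ is non-decreasing and $|\bar\beta|=\tilde O(1/D)$.

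Define $u(s)=H_s(g(s))+\mu(s)g(s)-\rho$. Then
$$u(s)=\mu(s)d(s)+\xi(s)\qquad(a<s\le N),\tag{6}$$
$$u(s)-u(s+1)=\kappa(s)-\bar\beta(s)d(s+1)-\mathbf 1_{s<c}\,g(s)/c\qquad(s\in I).\tag{7}$$

*(b)* We have $\sum_i\lambda^{(i)}\Delta_s(i)^2\le2d(s+1)e(s)+2\kappa(s)$ and $\sum d\le1$. It remains to bound $\sum_I\kappa/(e+\varepsilon)$.

Each term is at most $1$. We may therefore discard $s=a$, $s=c-1$, and the $\tilde O(1)$ states with $\bar\beta>1/2$. The remaining states $s\ge c$ form an interval.

Put $w=u+2\varepsilon$. For $s$ in this interval, (6) gives $d+\varepsilon\le w\le d+3\varepsilon$ at both $s$ and $s+1$. Also $w(s)=w(s+1)+e(s)-d(s+1)\le e(s)+3\varepsilon$. By (7) and $1-x\le-\log x$,
$$\frac{\kappa(s)}{3(e(s)+\varepsilon)}\le\frac{\kappa(s)}{w(s)}\le1-(1-\bar\beta(s)^+)\frac{w(s+1)}{w(s)}\le\log\frac{w(s)}{w(s+1)}+2\bar\beta(s)^+.$$
The logarithms telescope to $O(\log(1/\varepsilon))$, and $\sum\bar\beta^+=\tilde O(1)$.

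*(c)* By (7), $\kappa\ge0$ and part (a),
$$\sum_ID(s)\,(u(s+1)-u(s))^+\le\tilde O(1)\sum_Id(s+1)+\frac{((c-a)^+)^2}c=\tilde O(1).$$
Summation by parts and (6) give $\big|\sum_ID(s)(u(s+1)-u(s))\big|\le\sum_{s=a}^N|u(s)|=\tilde O(1)$. Together these yield
$$\sum_ID(s)\,|u(s+1)-u(s)|=\tilde O(1).$$
Within distance $D(s)/2$ of $s$, both the average of $|u|$ and the variation of $u$ are therefore $\tilde O(1/D(s))$. So $|u(s)|=\tilde O(1/D(s))$.

Split $I$ into $O(\log T)$ intervals, called blocks, on each of which $D\in[D_0,2D_0)$ for a power of two $D_0$. Blocks with $D_0<K$ contain $O(K)$ states in total, which we treat as singletons.

Fix a block with $D_0\ge K$. Let $\|\cdot\|$ be the supremum norm plus the total variation on it. This norm is submultiplicative. Put $f=u/\mu$. By (6), $|f-d|=\tilde O(\varepsilon)=\tilde O(K^{-p})$, so it suffices to approximate $f$. The bounds above give $\|f\|=\tilde O(1/D_0)$.

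If $p=4$, cut the block into $O(K)$ intervals on which $f$ oscillates by at most $\|f\|/K=\tilde O(K^{-2})$.

If $p=5$, then $\kappa=0$, and (7) gives $f(s)-f(s+1)=\psi(s)+\tilde O(\varepsilon|\bar\beta(s)|)$, where
$$\psi(s)=\frac1{\mu(s)}\Big(-\bar\beta(s)f(s+1)+\frac{\mathbf 1_{s<c}}c\big(f(s+1)-g(s)\big)\Big).$$
The error terms sum to $\tilde O(\varepsilon)$. Monotonicity gives $\|\bar\beta\|=\tilde O(1/D_0)$. If the block meets $\{s<c\}$, then $D_0\le c-a$, so $1/c=\tilde O(D_0^{-2})$. Thus $\|\psi\|=\tilde O(D_0^{-2})$.

Cut the block into $O(K)$ intervals of length at most $D_0/K$, on each of which $\psi$ oscillates by at most $\|\psi\|/K$. On each of them, $f$ is within $\tilde O(1/(D_0K^2)+\varepsilon)=\tilde O(K^{-3})$ of an affine function. ∎

**Proof of Lemma C.2.** We use Freedman's inequality in continuous time (van de Geer, 1995, Lemma 2.1). A martingale $Y$ with $Y_0=0$ and jumps bounded by $b$ satisfies
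$$\mathbb P\big(\exists t:\ |Y_t|\ge x,\ \langle Y\rangle_t\le\sigma^2\big)\le2\exp\Big(-\frac{x^2}{2(\sigma^2+bx)}\Big).$$
Stop the sweep at the first violated accuracy condition. Lemma C.1 applies to every step begun by then, so there are $\tilde O(1/\varepsilon)$ such steps. The total rounding bias is $\tilde O(T^{-2})$, which is less than half of each tolerance.

Apart from this bias, the three errors are compensated Poisson integrals with jumps at most $1/(n\varepsilon)$. Their predictable variations are bounded as follows.

| Error | Variation | Tolerance |
|---|---|---|
| $\tilde e(s)-e(s)$ | $e(s)/(n\varepsilon)$ | $(e(s)+\varepsilon)/2$ |
| $\hat Q-Q$ | $\tilde O(1/(n\varepsilon^2))$, by C.1(a) | $1$ |
| $\xi$ | $\tilde O(1/n)$, by C.1(b) | $\varepsilon$ |

The last row uses that the second period of step $s$ has length at least $n(e(s)+\varepsilon)/2$. In each row, with $x$ equal to half the tolerance, the exponent is at least $n\varepsilon^2/\tilde O(1)=A^{C_1}/\tilde O(1)$. A union bound proves accuracy for large $C_1$.

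The duration is $O\big(n\sum_I(e(s)+\varepsilon)\big)=\tilde O(n)$, because $\sum_Ie(s)=H_a(g(a))\le\Lambda_{\max}$.

Each power $2^j$ contributes $O(K)$ knots. For large $C_1$, the error in Lemma C.1(c) is at most $\tau/2$. A segment that starts in one of those intervals then reaches its lower end, so there are $\tilde O(K)$ segments. Every stored number is a rational with $O(\log T)$ bits. ∎

**Proof of Lemma C.3.** Let $a$ be the final state. Extend $g$ by $0$ below $a$ and by $1$ above $N$. We apply (1) with the toll $g$ to the policy of $\hat g$. The boundary term is at least $-(N_\varepsilon-a)=-\tilde O(1/\varepsilon)$.

*Spacing of knots.* If $s\in I$ is not a knot, then $D(s)>4K$. Choose $j$ with $D(s)/(2K)\le2^j<D(s)/K$. The multiples of $2^j$ on either side of $s$ lie in $I$ and have $D\le2D(s)\le4K2^j$, so they are knots. Hence
$$s^+-s^-\le D(s)/K\le D(s)/2.\tag{8}$$
Put $s^+=s$ for knots. Since $\hat g(s)\le g(s^+)$,
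$$\hat\beta(s):=\mu(s+1)-\Lambda_s(\hat g(s))\le\beta(s^+).\tag{9}$$

*Occupation times.* Let $t(s)$ be the expected time spent in state $s$. The numbers of upcrossings and downcrossings of an edge differ by at most one, so
$$|\Lambda_s(\hat g(s))\,t(s)-\mu(s+1)\,t(s+1)|\le1.\tag{10}$$
By (8), (9) and Lemma C.1(a), there is $1\le\Gamma=\tilde O(1)$ such that
$$t(v+1)\ge(1-\Gamma/D(s))\,t(v)-\Gamma\qquad\text{for }s\in I,\ s\le v\le s+D(s)/2.$$
Thus $t(s+k)\ge t(s)/2-D(s)$ for $0\le k\le D(s)/(2\Gamma)$. These times sum to at most $t$, so
$$t(s)\le4\Gamma t/D(s)+2D(s)=\tilde O\big((t+\varepsilon^{-2})/D(s)\big).$$

*Compression loss.* At a non-knot $s$ we have $|\hat g(s)-g(s)|\le(s^+-s^-)\tau$. Both tolls lie in $[g(s^-),g(s^+)]$. So the classes on which they disagree have total rate at most $\beta(s^+)-\beta(s^-)$. Summing over each gap between knots and using (8),
$$\mathbb E\,\mathrm{Loss}_g\le\tilde O(t+\varepsilon^{-2})\,\frac{\tau}{K^2}\sum_{v=a}^{N-2}D(v)\big(\beta(v+1)-\beta(v)\big).$$
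By summation by parts, the last sum is $O(\sum_I|\beta|)=\tilde O(1)$. Since $\tau/K^2=\tilde O(\varepsilon)$, the loss is $\tilde O(\varepsilon t+1/\varepsilon)$.

*The integral.* We have $B_g(s)\ge\rho-\varepsilon$ for $s>a$. Also $B_g(a)=H_a(g(a))\ge\rho-\varepsilon-y$, and $B_g(s)\ge H_a(0)$ for $s<a$. If $y\le0$, then $B_g\ge\rho-\varepsilon$ everywhere and we are done.

Otherwise $Q(a)\le1-A$, so $\beta(a)<0$. Since $y\le\mu(a)g(a)$,
$$H_a(0)\ge H_a(g(a))+\Lambda_a(g(a))g(a)\ge H_a(g(a))+y\ge\rho-\varepsilon.$$
Only state $a$ can then have $B_g<\rho-\varepsilon$, and the deficit there is at most $1$. It remains to bound $t(a)$.

Consider the integers $k\ge0$ with $a+2k\in I$ and $\beta(a+2k)<0$. By (8) and (9), $\hat\beta(a+k)\le\beta(a+2k)$. Since $\beta$ is non-decreasing, these values sum to at most $\frac12\sum_I\min(\beta,0)\le(1-A)/2$. At each such state $s=a+k$, (10) gives
$$t(s)\le e^{\hat\beta(s)/\Lambda_{\max}}\,t(s+1)+\tilde O(1).$$
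Iterating, $t(a)\le te^{(1-A)/(2\Lambda_{\max})}+\tilde O(1/\varepsilon)=\tilde O(1/\varepsilon)$. ∎

**Proof of Lemma C.4.** Let $a$ be the final state.

*LOW.* Since $\mu(a)g(a)<y\le\mu(a+1)g(a)$, we have $a<c$. Extend $g$ by the constant $g(a)$ below $a$. For $s\le a$,
$$B_g(s)\le H_a(g(a))+\mu(a)g(a)\le H_a(g(a))+y\le\rho+\varepsilon.$$
The same bound holds on $(a,N]$. By (2), $\rho_N\le\rho+\varepsilon<\rho_{N^*}$. Since $\rho_N$ is non-decreasing in $N$, we get $N<N^*$.

*HIGH.* Suppose $k=N^*-N\ge0$. We show that $Q\le A-1$ throughout the sweep, which excludes HIGH.

First, $g(s)\le g_{N^*}(s+k)$ for $\max(a,c)\le s<N$. This holds at $s=N-1$. The induction step is
$$g(s-1)\le\rho+\varepsilon-H_s(g(s))\le\rho_{N^*}-H_{s+k}(g_{N^*}(s+k))=g_{N^*}(s+k-1).$$
Hence $\Lambda_s(g(s))\ge\Lambda_{s+k}(g_{N^*}(s+k))$. Lemma 3.1 gives $Q(s)\le2\log(1/\varepsilon)$ for $s\ge c$.

Below $c$, the states $a$ and $c-1$ add at most $2$ to $Q$. The other states with $\beta>0$ form a possibly empty interval $[s_2,c-2]$. On it, (7) gives
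$$u(s)\le u(s+1)-\beta(s)d(s+1)-g(s)/c.\tag{11}$$
With (6), this implies $u(s)-\varepsilon\le(1-\beta(s))(u(s+1)-\varepsilon)$. If $\beta$ sums to less than $\log(1/\varepsilon)$ on the interval, we are done. Otherwise let $s_1$ be the largest state with $\sum_{s=s_1}^{c-2}\beta(s)\ge\log(1/\varepsilon)$. Since $u(c-1)\le1+\varepsilon$, we have $u\le2\varepsilon$ on $[s_2,s_1]$. For these states, (2) gives
$$10\varepsilon\le H_0(g(s))+g(s)-\rho=u(s)+(c-s)g(s)/c.$$
So $g(s)/c\ge8\varepsilon/(c-s_2)$. Summing (11) over $[s_2,s_1-1]$ and using $u(s_2)\ge-\varepsilon$ yields $8(s_1-s_2)\le3(c-s_2)$. Hence $s_1-s_2\le2(c-1-s_1)$.

Since $\beta$ is non-decreasing, its sum on $[s_2,c-2]$ is at most three times its sum on $[s_1,c-2]$. The latter is at most $\log(1/\varepsilon)+1$. Altogether $Q\le5\log(1/\varepsilon)+5\le A-1$. ∎

### C.3 Proofs of Proposition 4.1 and Theorem 6.2

**Proof of Proposition 4.1.** Suppose first that $c\ge\varepsilon^{-2}$. The linear toll has $H_s(g(s))=H_0(g(s))$ for all $s$. It also has $\mu(s)g(s-1)\ge g(s)-2\varepsilon$, because $\mu(s)\ge1-\varepsilon$ wherever $g(s-1)>0$. By (2), $B_g\ge\rho^*-2\varepsilon$. Since $G(N_\varepsilon)\le2/\varepsilon$, identity (1) shows that its policy is $\varepsilon$-good.

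Now let $c<\varepsilon^{-2}$. The search runs $O(\log^2T)$ sweeps, so Lemma C.2 gives the bounds on probability, time and memory. Assume that all sweeps are accurate.

If $\rho\le\rho^*-10\varepsilon$, Lemma C.4 shows that the inner search never discards $N^*$. It must therefore end with SUCCESS. So the upper end of the outer search always exceeds $\rho^*-10\varepsilon$, and its final lower end is at least $\rho^*-11\varepsilon$. By Lemma C.3, the returned policy is $\varepsilon$-good. If the lower end is still $0$, then $\rho^*\le11\varepsilon$ and rejecting everything is $\varepsilon$-good.

Without compression, we may store all of $g$ in $O(S\log T)$ bits. Alternatively, since $r^{(i)}(s)-g(s)$ is non-increasing in $s$, we may record for each class the first state of the sweep at which it is admitted. This takes $O(m\log T)$ bits. Both variants reproduce the policy of $g$ exactly, and Lemma C.3 applies with every state a knot. ∎

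**Proof of Theorem 6.2.** Let $\varepsilon_*\le1/2$ be the smallest power of $1/2$ that is at least $T^{-1/2}$ and for which the learner fits in $M$ bits. If there is none, then $M=\tilde O(1)$, and rejecting everything meets the first bound. Otherwise $\varepsilon_*=\tilde O(T^{-1/2}+M^{-p})$. Run the episodes down to accuracy $\varepsilon_*$.

Each policy depends only on earlier arrivals. It starts from an admissible state, because $N_\varepsilon$ does not decrease as $\varepsilon$ decreases. No policy admits a job with negative reward, so failed searches add $O(1)$ to the regret.

By Proposition 4.1, episode $k$ lasts $\tilde O(4^k)$ and has regret $\tilde O(2^k)$. The final policy adds $\tilde O(\varepsilon_*T+1/\varepsilon_*)$. The total is
$$\tilde O(\varepsilon_*T+1/\varepsilon_*)=\tilde O(\sqrt T+T/M^p).$$
If $M\ge C_0\min(m,S)\log T$, the variant without compression allows $\varepsilon_*\le2T^{-1/2}$, which gives $\tilde O(\sqrt T)$. ∎
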